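# Tracking the Bellman Solution in Arbitrarily Non-Stationary Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) along a single trajectory of a Markov decision process (MDP) whose rewards and transitions may change by arbitrary amounts at every step. Known dynamic regret bounds grow with the number or size of the changes in the model, and are linear in this setting. We show that regret can be controlled through the *solution* of the Bellman equation instead.

Our main result is an algorithm for learning from $N$ experts, each of which proposes a time-varying policy and its relative value function. Its regret against any expert whose relative values are correct is $\tilde O(H(SA)^{2/3}(\log N)^{1/3}T^{2/3})$, with $S$ states, $A$ actions and values of span at most $H$. It needs no resets, no mixing assumption and no variation budget.

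As a consequence, if the optimal policy and the bias function are constant on $K$ time intervals, the minimax dynamic regret is of order $K^{1/3}T^{2/3}$, whatever happens to the model. If the optimal gain is also constant on these intervals, the order is $\sqrt{KT}$, and we attain it in polynomial time without knowing $K$. If either the policy or the bias is unrestricted, regret is linear. These orders are tight up to factors polynomial in $S$, $A$, $H$ and $\log T$.

## 1 Introduction

An RL agent observes a state, picks an action, collects a reward and moves to a new state. When the law of this process changes over time, the usual response is to measure how much the *model* changes and to pay for each change. Alami, Mahfoud and Moulines (2023), for example, monitor the transitions with a change-point detector and restart UCRL2 at every alarm. Among their open directions is how to decide which changes warrant a restart.

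For bandits this question has a clean answer. All reward distributions may change at every round, and the dynamic regret is still of order $\sqrt{KT}$, where $K$ counts only the switches of the best arm. The direct analogue for MDPs is false: with changing transitions, learning can take exponentially long even if the optimal policy never changes (Tian et al., 2021).

We determine what else must be stable. A solution of the average-reward Bellman equation has three parts: a policy $\pi^\star$, a bias $h^\star$ and a gain $\rho^\star$. The table gives the minimax dynamic regret when some of these parts are constant on $K$ intervals and the model is otherwise free. Factors polynomial in $S$, $A$, $H$ and $\log T$ are omitted.

| Piecewise constant parts | Oblivious environment | Adaptive environment |
|---|---|---|
| $\pi^\star,h^\star,\rho^\star$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| $\pi^\star,h^\star$ | $K^{1/3}T^{2/3}$ | $T$ |
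| any other subset | $T$ | $T$ |

**Key Contributions:**

1. We give an algorithm, `KEW`, for arbitrarily changing MDPs under bandit feedback. Its regret depends on the description length of the comparator's policy and relative values, and not on that of the environment (Theorem 2). This is the main result.
2. We deduce a dynamic regret bound that depends on the non-stationarity only through the switches of $\pi^\star$ and the variation of $h^\star$ (Corollary 3).
3. When the gain is stable too, we give a polynomial-time strategy, `STACK`, with regret of order $\sqrt{KT}$ for unknown $K$ (Theorem 5).
4. We prove the lower bounds that complete the table (Theorem 1).

## 2 Related work

### 2.1 RL in Stationary MDPs

For MDPs of diameter $D$, Jaksch et al. (2010) proved the upper bound $\tilde O(DS\sqrt{AT})$ and the lower bound $\Omega(\sqrt{DSAT})$. The lower bound has since been matched for large $T$; see Zamir et al. (2026) and the references there.

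### 2.2 Non-stationary RL

**Limited change in the model.** With $L$ changes of the model, periodic restarts give regret of order $L^{1/3}T^{2/3}$ (Jaksch et al., 2010). Cheung et al. (2020) treat a variation budget $\Delta$. Given a diameter bound, Wei and Luo (2021) reach $\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\}$ without knowing $L$ or $\Delta$. Alami et al. (2023) and Gerogiannis et al. (2026) use explicit change detection. In episodic MDPs, Jin et al. (2023) allow arbitrary rewards but pay for the total deviation of the transitions from a fixed kernel. All of these measures can be of order $T$ when our $K$ equals 1.

**Arbitrary transitions.** Abbasi-Yadkori et al. (2013) obtain $\sqrt T$ regret under a mixing assumption when the whole kernel is revealed after each round. With bandit feedback, one can run a bandit algorithm over $N$ policies in batches, following Arora et al. (2012). This gives $N^{1/3}T^{2/3}$, which is exponential in $S$ for the class of all stationary policies. The lower bound of Tian et al. (2021) shows that exponential dependence is unavoidable in general.

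For episodic problems, Appel and Kosoy (2025) and Liu et al. (2026) obtain square-root regret against a maximin value. Their results are the closest to Theorem 5 with $K=1$. A maximin value is governed by the worst models that occur, so it can fall short of the dynamic benchmark by $\Omega(T)$ when the gain drifts.

### 2.3 Background on switching bandits and on the tools used

Auer et al. (2002) gave algorithms for bandits with expert advice and for tracking the best arm. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) adapt to an unknown number of best-arm switches. Zhang (2026) adapts to an unknown number of comparator switches by doubling a rate once exploration has earned enough. `STACK` borrows this principle, along with the random multi-scale tests of Wei and Luo (2021) and the determinant-doubling argument of Abbasi-Yadkori et al. (2011).

`KEW` evaluates all hypotheses with one uniformly random action, as OLIVE does (Jiang et al., 2017). Its kernel is the inverse-covariance weighting of adversarial linear bandits (Dani et al., 2007), with a leverage bonus as in Bartlett et al. (2008). Its quadratic update is in the style of Catoni (2012). To our knowledge, the use of this kernel to cancel the effect of the agent's own choice on the state distribution is new. Our $T^{2/3}$ lower bound adapts the construction of Dekel et al. (2014).

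## 3 Problem Formulation

There are $S$ states, $A\ge2$ actions and $T\ge2$ rounds. At round $t$ the agent sees $s_t$ and plays $a_t$. An MDP $M_t$ then generates a reward $R_t\in[0,1]$ and the next state $s_{t+1}$. We write $r_t(s,a)$ for the mean reward and $P_th(s,a)$ for the expectation of a function $h$ at the next state. The agent observes only its own trajectory and is never reset.

**Non-Stationarity.** No relation between $M_t$ and $M_{t+1}$ is assumed.

**Exogeneity.** The environment is *oblivious* if $M_1,\dots,M_T$ are fixed in advance. It is *adaptive* if $M_t$ may depend on the history up to and including $s_t$.

**Bounds.** The agent knows a span bound $H\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,T$ and $1/\delta$.

**Bellman solution.** A solution of $M_t$ is a triple $(\pi_t^\star,h_t^\star,\rho_t^\star)$, with $h_t^\star$ valued in $[0,H]$, such that for every state $s$,
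$$\rho_t^\star+h_t^\star(s)=\max_a\,(r_t+P_th_t^\star)(s,a)=(r_t+P_th_t^\star)(s,\pi_t^\star(s)).\tag{1}$$
Then $\rho_t^\star\in[0,1]$ is the optimal average reward of $M_t$. A solution exists whenever $M_t$ is communicating with diameter at most $H$ (Puterman, 1994; Jaksch et al., 2010).

**Switching-solution problem.** A set of parts of the solution is *$K$-piecewise constant* if solutions can be chosen so that these parts are constant on each of $K$ intervals that partition $\{1,\dots,T\}$. We call these intervals *pieces*. The pieces and the constant values are fixed in advance and unknown to the agent.

An MDP has $S^2A$ free parameters. Fixing $(\pi^\star,h^\star)$ imposes only $S-1$ linear equations on them, together with inequalities. Within a piece the environment may therefore do any of the following at every round:

- shift all rewards by a common amount;
- rewrite the non-optimal actions, as long as they do not become better than $\pi^\star$;
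- change the transitions of the optimal actions, as long as $r_t+P_th^\star$ is preserved there.

**Regret.** The dynamic regret is $\mathfrak R_T=\sum_{t=1}^T(\rho_t^\star-R_t)$.

## 4 Tracking the Solution as Remedy to Non-stationarity

We begin with the lower bounds. We then design `KEW` and state its guarantees, and finally treat the case of a stable gain. All proofs are in the appendices.

### 4.1 Limits of what can be tracked

The $\Omega(\sqrt{KT})$ bound in the first row of the table is classical: use an independent two-armed stochastic bandit on each piece (Auer et al., 2002). The following theorem gives the other lower bounds.

**Theorem 1 (Lower bounds).** *For every agent and every $K\le T$, there are environments with the following properties. Each consists of communicating MDPs with at most three states, two actions and $H=1$.*

1. *The environment is oblivious, $(\pi^\star,h^\star)$ is $K$-piecewise constant, and $\mathbb E\mathfrak R_T=\Omega(K^{1/3}T^{2/3}/\log T)$.*
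2. *The environment is adaptive, $(\pi^\star,h^\star)$ is constant, and $\mathbb E\mathfrak R_T\ge T/16$.*
3. *The environment is oblivious, $(h^\star,\rho^\star)$ is constant, and $\mathbb E\mathfrak R_T\ge T/2$.*
4. *The environment is oblivious, $(\pi^\star,\rho^\star)$ is constant, and $\mathbb E\mathfrak R_T\ge T/2$.*

### 4.2 Kernel-corrected exponential weights

**Definition 1 (Expert).** An expert $f$ is a sequence of deterministic policies $\pi_1^f,\dots,\pi_T^f$ and of functions $h_1^f,\dots,h_{T+1}^f$ from states to $[0,H]$. Its *local gain* is
$$G_t^f(s)=(r_t+P_th_{t+1}^f)(s,\pi_t^f(s))-h_t^f(s)\in[-H,H+1].$$
We set $g_t^f=\max_sG_t^f(s)$ and $\zeta_t^f=g_t^f-\min_sG_t^f(s)$. The expert is *consistent* if $\zeta_t^f=0$ for all $t$.

Let $J^f$ be the expected total reward obtained by following $\pi^f$ from $s_1$. Telescoping gives $J^f\le\sum_tg_t^f+H$. An expert is consistent whenever each $h_t^f$ equals the expected reward-to-go of $\pi^f$ up to an additive constant. The expert does not have to know these constants.

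**Definition 2 (Kernel).** Let $\mathcal F$ be a finite set of experts. Let $\mathcal V_t$ be the linear span, over all $s,a,s'$, of the following functions on $\mathcal F$:
$$f\mapsto\mathbb 1\{\pi_t^f(s)=a\},\qquad f\mapsto\mathbb 1\{\pi_t^f(s)=a\}\big(h_{t+1}^f(s')-h_t^f(s)\big).$$
This space contains the constants and has dimension at most $d=SA(S+1)$. For a distribution $q$ with full support on $\mathcal F$, take an orthonormal basis $(\psi_i)$ of $\mathcal V_t$ in $L^2(q)$ and set $\kappa(f,f')=\sum_i\psi_i(f)\psi_i(f')$.

Orthonormality gives, for all $v\in\mathcal V_t$ and $f\in\mathcal F$,
$$\sum_{f'}q(f')\kappa(f,f')v(f')=v(f),\qquad\sum_{f'}q(f')\kappa(f,f')^2=\kappa(f,f),\qquad\sum_{f'}q(f')\kappa(f',f')\le d.\tag{2}$$

**Algorithm 1: `KEW`.** The inputs are $\mathcal F$, a prior $w$ with full support, and $\varepsilon\in(0,1]$. Set $\sigma^2=4AH^2$, $\eta=\varepsilon/(\sigma^2d)$ and $\gamma=\varepsilon/H$. Set $q=w$ and draw $F\sim q$. At each round $t$, toss an independent coin $\xi_t\sim\mathrm{Bernoulli}(\gamma)$.

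If $\xi_t=0$, play $\pi_t^F(s_t)$. If $\xi_t=1$, *probe* as follows.

1. Play a uniformly random action $a_t$.
2. With $\kappa$ the kernel of $\mathcal V_t$ under $q$, compute for each $f\in\mathcal F$
$$Y(f)=A\,\mathbb 1\{a_t=\pi_t^f(s_t)\}\big(R_t+h_{t+1}^f(s_{t+1})-h_t^f(s_t)\big),$$
$$X(f)=\eta\,\kappa(F,f)\,Y(f),\qquad b(f)=\eta^2\sigma^2\kappa(f,f).$$
3. Multiply each $q(f)$ by the positive number $m(f)=1+X(f)+X(f)^2+4b(f)$, and renormalize.
4. Draw a fresh $F\sim q$.

**Discussion (Role of the kernel).** The statistic $Y(f)$ estimates the local gain of $f$ at a state reached by following $F$. Ordinary exponential weights would control the $q$-average of $Y$, whereas the agent's reward corresponds to $Y(F)$. These can differ systematically, because the state depends on $F$. Importance weights on states cannot repair this, since the state distribution is unknown and changes at every round.

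The kernel repairs it through two uses of the first identity in (2). Averaging $\kappa(F,f)Y(f)$ over $f$ returns exactly $Y(F)$, because $Y\in\mathcal V_t$. Averaging it over $F$ leaves a consistent expert's estimate unbiased, because that expert's local gain is the same at every state and $\kappa(\cdot,f)$ has mean 1.

### 4.3 Performance Guarantees for `KEW`

**Theorem 2 (Finite-time regret upper bound).** *In any oblivious environment, with probability at least $1-\delta$, `KEW` satisfies for all $f\in\mathcal F$*
$$\sum_{t=1}^T(g_t^f-R_t)\le17\varepsilon T+\frac{13AH^3d}{\varepsilon^2}\log\frac{4}{\delta w(f)}+\frac{d}{2\varepsilon}\sum_{t=1}^T(\zeta_t^f)^2.$$
*In particular, take the uniform prior on $N$ experts and $\varepsilon=\min\{1,H(Ad\log(4N/\delta)/T)^{1/3}\}$. Then on the same event every consistent expert satisfies*
$$J^f-\sum_{t=1}^TR_t\le40\,H(SA)^{2/3}\Big(\log\frac{4N}\delta\Big)^{1/3}T^{2/3}.$$

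**Discussion (Scope).** Theorem 2 assumes nothing about the individual MDPs, not even (1). Suppose that $\mathcal F$ contains the optimal policy of the time-varying MDP together with its relative values. Then `KEW` competes, on one trajectory, with an agent that knows $M_1,\dots,M_T$ in advance.

Taking $\mathcal F$ to be a class of piecewise constant sequences gives the following bound.

**Corollary 3 (Dynamic regret).** *Let the environment be oblivious and let $\pi^\star$ be $K$-piecewise constant. Suppose that $\sum_t\|h_{t+1}^\star-h_t^\star\|_\infty\le V$, where the sum is over consecutive rounds in the same piece. Given $K$ and $V$, an instance of `KEW` satisfies, with probability at least $1-\delta$,*
$$\mathfrak R_T=\tilde O\big(HSA^{2/3}K^{1/3}T^{2/3}+H^{3/4}SA^{5/8}V^{1/4}T^{3/4}\big).$$

**Discussion (Optimality of the upper bound).** For $V=0$, the dependence on $K$ and $T$ matches Theorem 1 up to logarithms. It is the dependence that restarted UCRL2 achieves when $K$ counts every change of the model. By part 2 of Theorem 1, obliviousness cannot be dropped.

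### 4.4 The `STACK` Strategy

Suppose now that the whole solution is piecewise constant. Our building block is a *trial*, which tries to earn $\phi$ per round and raises an alarm if it finds that the gain is below $\phi+\varepsilon$. Set
$$\iota=4\log(2ST/\delta),\qquad\beta=3H\iota\sqrt S,\qquad C=36H^2S^4A\iota^3.$$

A transition with reward $R$ and next state $s'$ is encoded as $z=(R,e_{s'})\in\mathbb R^{1+S}$, where $e_{s'}$ is a standard basis vector. A *batch* of $n$ transitions from one state-action pair is summarized by $v=n^{-1/2}\sum_iz_i$. Each pair has a positive definite matrix $\Lambda_{s,a}$. For a function $u$ on states, define
$$Q_u(s,a)=\min_{r,p}\Big\{r+\langle p,u\rangle+\beta\|(r,p)\|_{\Lambda_{s,a}^{-1}}\Big\},$$
where $r\in[0,1]$ and $p$ is a distribution on states. This is a convex program. Let $\hat Q_u\in[Q_u,Q_u+\varepsilon/4]$ be a computed approximation.

**Algorithm 2: Trial with floor $\phi$ and margin $\varepsilon$, where $\phi+\varepsilon\le1$.** Start with $u\equiv H$ and all $\Lambda_{s,a}=I$. Repeat the following *epoch*.

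1. While some $s$ has $\max_a\hat Q_u(s,a)<u(s)+\phi+\varepsilon/2$, lower $u(s)$ by $\varepsilon/2$. If a value of $u$ becomes negative, raise an alarm and stop.
2. Follow a fixed policy that is greedy for $\hat Q_u$, collecting one batch per state.
3. As soon as the batch of some pair $(s,a)$ has $\|v\|_{\Lambda_{s,a}^{-1}}>1$, add $vv^\top$ to $\Lambda_{s,a}$, discard all batches and end the epoch.

A trial can be paused and later resumed from any state.

**Lemma 4 (Shortfall and false alarms).** *Suppose that at most one trial is launched per round, and that the acting trial is chosen before the round's outcome is drawn.*

1. *In any environment, a trial that has acted during $J$ stretches of consecutive rounds satisfies $\sum(\phi-R_t)\le C/\varepsilon+HJ$, where the sum is over its rounds.*
2. *Suppose that the whole solution is piecewise constant. With probability at least $1-\delta/2$, no trial launched in a piece with $\rho^\star\ge\phi+\varepsilon$ raises an alarm during that piece.*

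**Algorithm 3: `STACK`.** Run in phases with a rate $\lambda$, initially $\sqrt{C/T}$. Each phase starts with an empty stack, credit $\Gamma=0$ and $W=C/\lambda$. At round $t$:

1. Let $\theta_t$ be the floor of the top trial, or $0$ if the stack is empty.
2. Select at most one margin, where each $\varepsilon\in\{\frac12,\frac14,\dots\}$ with $\varepsilon\ge\lambda$ has probability $\varepsilon/W$. If $\varepsilon$ is selected and $\theta_t+2\varepsilon\le1$, push a trial with floor $\theta_t+\varepsilon$ and margin $\varepsilon$. This trial is *young* during the $n_\varepsilon=\lceil W/\varepsilon\rceil$ rounds starting at $t$.
3. Add to $\Gamma$ the margins of all young trials on the stack.
4. Let the top trial act, and pop it if it then raises an alarm. If the stack is empty, play any action.
5. If $\Gamma\ge360\iota^2\lambda T$, double $\lambda$ and start a new phase.

**Theorem 5 (Stable gain).** *Let the environment be oblivious or adaptive, and let $(\pi^\star,h^\star,\rho^\star)$ be $K$-piecewise constant. `STACK` does not use $K$ and runs in time polynomial in $S,A,H,T$ and $\log(1/\delta)$. With probability at least $1-\delta$,*
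$$\mathfrak R_T=\tilde O\big(HS^2\sqrt{AKT}\big).$$

## 5 Discussion & Overall Remarks

Changes of the model that preserve the Bellman solution leave the square-root rate intact, however frequent or large they are. A drifting gain raises the exponent from $1/2$ to $2/3$, even though it changes no optimal decision. Beyond that, the policy and the relative values must both have some structure. Theorem 2 shows that any structure with a short description is enough.

**Limitations and Future Work:** `KEW` maintains one weight per expert, so Corollary 3 is a statistical result whose algorithm takes exponential time. Its tuning uses bounds on $K$ and $V$, and both algorithms use $H$. We have not determined the optimal powers of $S$, $A$ and $H$, or whether the term in $V$ is tight.

## A Derivation of the lower bounds

**Proof of Theorem 1.** It suffices to give a distribution over environments and to consider deterministic agents.

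**Part 1, Step 1: The construction.** Use $K$ independent pieces, each of length at least $\lfloor T/K\rfloor$. Consider a piece of length $n$, number its rounds from 1, and condition on everything before it. Set
$$k=\lfloor\log_2n\rfloor+1,\qquad m=\lceil n^{2/3}/k\rceil\le2n^{2/3}/k,\qquad\varepsilon=\frac{n^{-1/3}}{48k}.$$

Let $p(t)$ be $t$ minus the largest power of two dividing $t$. Define $B_0=0$ and $B_t=B_{p(t)}+Z_t$, where the $Z_t$ are independent centered Gaussians with standard deviation $1/(12k)$. Let $\bar B_t$ be $B_t$ clipped to $[-\frac14,\frac14]$, and let $\chi$ be uniform on $\{1,2\}$.

The states are $1$ and $2$, and action $a$ leads to state $a$. Given these draws, the rewards are deterministic:
$$r_t(s,a)=\tfrac12+\bar B_t+\varepsilon\mathbb 1\{s=\chi\}-\tfrac14\mathbb 1\{a\ne s\}.$$
Equation (1) holds with $\pi^\star\equiv\chi$, $h^\star(s)=(\frac14+\varepsilon)\mathbb 1\{s=\chi\}$ and $\rho_t^\star=\frac12+\bar B_t+\varepsilon$. The regret of round $t$ is $\varepsilon\mathbb 1\{s_t\ne\chi\}+\frac14\mathbb 1\{a_t\ne s_t\}\ge0$.

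Let $E_\chi$ be the event that the agent switches state at least $m$ times or spends at least $n/2$ rounds outside $\chi$. On $E_\chi$, the regret of the piece is at least $n^{2/3}/(96k)$.

**Part 1, Step 2: Removing the clipping.** Each $B_t$ is a sum of at most $k$ increments. Clipping therefore occurs with probability at most $2ne^{-9k/2}<1/16$. At this cost in probability, we may assume that the agent observes $O_t=B_t+\varepsilon I_t$, where $I_t=\mathbb 1\{s_t=\chi\}$ and $I_0=O_0=0$.

**Part 1, Step 3: Change of measure.** Stop the observations at the $m$-th switch. The stopped observations determine $E_\chi$. Given the past, $O_t-O_{p(t)}$ is Gaussian with mean $\varepsilon(I_t-I_{p(t)})$ and standard deviation $1/(12k)$.

The intervals $[p(t),t)$ of a given length are disjoint, and there are $k$ lengths. Hence at most $k(m+1)$ of these means are nonzero. The Kullback–Leibler divergence from the law with $\varepsilon=0$ is thus at most $72k^3(m+1)\varepsilon^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

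The law with $\varepsilon=0$ does not depend on $\chi$, and one of $E_1,E_2$ always occurs. Therefore $\mathbb P(E_\chi)\ge\frac12-\frac14-\frac1{16}>\frac18$. Summing $n^{2/3}/(768k)$ over the pieces proves part 1.

**Part 2.** The states are $0,1,2$, and $s_1=0$. From state $0$, action $a\in\{1,2\}$ leads to state $a$. States $1$ and $2$ lead back to $0$. For $\chi$ uniform on $\{1,2\}$, let $x(0)=-\frac14$, $x(\chi)=\frac14$ and $x(3-\chi)=0$.

The environment uses the deterministic rewards $r_t(s,a)=\frac12+x(s)-x(s_t)$. Then (1) holds with $\pi^\star\equiv\chi$, $h^\star(s)=\frac14\mathbb 1\{s=\chi\}$ and $\rho_t^\star=\frac12-x(s_t)$.

Every observed reward is $\frac12$, so the trajectory is independent of $\chi$. The agent visits $0$ at least $T/2$ times, and visits $\chi$ at most $T/4$ times in expectation. Hence $\mathbb E\mathfrak R_T=-\mathbb E\sum_tx(s_t)\ge T/16$.

**Part 3.** Take one state. At each round a fresh uniformly random action pays 1 and the other pays 0. Then $h^\star=0$ and $\rho^\star=1$, while the agent earns $T/2$ in expectation.

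**Part 4.** Take two states that alternate regardless of the action, so that $s_t$ is known in advance. Let $M_t$ pay 0 in $s_t$ and 1 in the other state. Every policy is optimal and $\rho^\star=\frac12$, while the agent earns nothing. ∎

## B `KEW` Analysis

### B.1 Proof of Theorem 2

Since $A\ge2$ and $d\ge4$, we have $\eta\le\varepsilon/(32H^2)$. Let $F(t)$ be the expert in charge at the start of round $t$, and put $\hat G_t=G_t^{F(t)}(s_t)$. Define
$$L_f=\log\frac4{\delta w(f)},\qquad\nu_t^f=\frac{(\zeta_t^f)^2}{4\sigma^2}\le\frac9{32}.$$

In Steps 1 and 2 we condition on all the coins, so that the probe times are fixed. For a probe at time $t$, let $\mathbb E'$ also condition on everything that precedes the draw of $F=F(t)$. Under $\mathbb E'$, both $q$ and $\kappa$ are fixed and $F\sim q$. Obliviousness ensures that $g_t^f$ and $\zeta_t^f$ are fixed too. For every $f$,
$$\mathbb E'[Y(f)\mid F,s_t]=G_t^f(s_t),\qquad\mathbb E'[Y(f)^2\mid F,s_t]\le A(H+1)^2\le\sigma^2.\tag{3}$$

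**Step 1: The weight of one expert.** Fix $f$ and drop it from the notation. Put $\mu=\eta g_t$, so that $|\mu|\le1/16$.

By (2), $\mathbb E'\kappa(F,f)=1$ and $\mathbb E'\kappa(F,f)^2=\kappa(f,f)$. Together with (3) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E'X^2\le b,\qquad\mathbb E'X\ge\mu-\eta\zeta_t\sqrt{\kappa(f,f)}=\mu-\frac{\zeta_t\sqrt b}{\sigma}\ge\mu-b-\nu_t.$$

Let $\omega=1+4b$ and $y=X/\omega$. Then $m\ge\omega(1+y+y^2)$, and
$$\mathbb E'\frac1m\overset{(a)}\le\frac{\mathbb E'[1-y+y^2]}\omega\overset{(b)}\le\frac{1-\mu+\nu_t+\frac94b}{1+4b}\overset{(c)}\le1-\mu+\nu_t\le e^{-\eta g_t+\nu_t},$$
where:

- (a) uses $(1+y+y^2)(1-y+y^2)\ge1$;
- (b) uses the two moment bounds and $-\mu/\omega\le-\mu+4b|\mu|$;
- (c) uses $4(1-\mu+\nu_t)\ge\frac94$.

The product of $e^{\eta g_t-\nu_t}/m$ over the probes therefore has expectation at most 1. By Markov's inequality, with probability at least $1-\delta w(f)/4$,
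$$\sum_{\text{probes}}\log m(f)\ge\sum_t\xi_t(\eta g_t^f-\nu_t^f)-L_f.\tag{4}$$

**Step 2: The total weight.** Let $Z=\sum_fq(f)m(f)$ be the normalizer at a probe. Since $Y\in\mathcal V_t$, the first identity in (2) gives
$$Z=1+\eta Y(F)+\sum_fq(f)\big(X(f)^2+4b(f)\big).$$
The last sum is nonnegative, and its expectation is at most $5\eta^2\sigma^2d=5\eta\varepsilon$.

Now use (3), the inequality $(1+x)e^{-x}\le1$, and $e^{-\eta\hat G_t}\le e^{1/32}$. They give
$$\mathbb E'\big[Ze^{-\eta\hat G_t}\big]\le1+6\eta\varepsilon\le e^{6\eta\varepsilon}.$$
Hence, with probability at least $1-\delta/4$,
$$\sum_{\text{probes}}\log Z\le\sum_t\xi_t(\eta\hat G_t+6\eta\varepsilon)+\log(4/\delta).\tag{5}$$

The final probability of $f$ is $w(f)\prod_{\text{probes}}(m(f)/Z)$, which is at most 1. Combining this with (4) and (5) yields
$$\sum_t\xi_tU_t\ge-2L_f,\qquad\text{where }U_t=\eta(\hat G_t-g_t^f)+\nu_t^f+6\eta\varepsilon.\tag{6}$$

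**Step 3: From probes to all rounds.** We now drop the conditioning on the coins. Let $\mathbb E_t$ condition on the history just before $\xi_t$ is tossed. This history determines $U_t$, and $|U_t|\le1$. Thus
$$\mathbb E_te^{\xi_tU_t}=1+\gamma(e^{U_t}-1)\le e^{\gamma(U_t+U_t^2)}.$$
With probability at least $1-\delta w(f)/4$, it follows that $\sum_t\xi_tU_t\le\gamma\sum_t(U_t+U_t^2)+L_f$.

Since $|\hat G_t-g_t^f|\le3H$ and $\nu_t^f+6\eta\varepsilon\le\frac12$,
$$U_t^2\le18H^2\eta^2+2(\nu_t^f+6\eta\varepsilon)^2\le\nu_t^f+7\eta\varepsilon.$$
Together with (6), this gives
$$\sum_t(g_t^f-\hat G_t)\le13\varepsilon T+\frac2\eta\sum_t\nu_t^f+\frac{3L_f}{\gamma\eta}=13\varepsilon T+\frac d{2\varepsilon}\sum_t(\zeta_t^f)^2+\frac{12AH^3dL_f}{\varepsilon^2}.\tag{7}$$

**Step 4: From local gains to rewards.** Let
$$N_t=R_t+h_{t+1}^{F(t+1)}(s_{t+1})-h_t^{F(t)}(s_t)\in[-H,H+1].$$
Telescoping gives $\sum_tN_t\le\sum_tR_t+H$. Given the history and $\xi_t=0$, the mean of $N_t$ is $\hat G_t$. Hence $\mathbb E_tN_t\ge\hat G_t-3H\gamma$.

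By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\sum_t(\hat G_t-R_t)\le3\varepsilon T+H+3H\sqrt{\tfrac T2\log\tfrac4\delta}\le4\varepsilon T+\frac{AH^3dL_f}{\varepsilon^2}.$$
Adding this to (7) proves the first claim. The failure probabilities sum to $\delta$ over all experts.

For the second claim, the bound exceeds $T$ if $\varepsilon=1$. Otherwise substitute the value of $\varepsilon$, and use $J^f\le\sum_tg_t^f+H$ and $Ad\le2S^2A^2$. ∎

### B.2 Proof of Corollary 3

Take
$$\varepsilon=\max\Big\{\big(H^3S^3A^2K/T\big)^{1/3},\ \big(H^3S^4A^{5/2}V/T\big)^{1/4}\Big\}.$$
The claim is trivial if $\varepsilon>1$. Otherwise put $\alpha=\varepsilon/\sqrt d$ and $K'=K+\lfloor V/\alpha\rfloor$.

Let $\mathcal F$ consist of all experts with at most $K'$ constant pieces, whose values are multiples of $\alpha$ and which have $h_{T+1}^f=h_T^f$. Use the uniform prior. Then
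$$\log|\mathcal F|\le K'\log\big(TA^S(1+H/\alpha)^S\big)=\tilde O(K'S).$$

Refine the pieces of $\pi^\star$ by starting a new one whenever $h_t^\star$ is more than $\alpha$ away, in sup norm, from its value at the start of the current one. This yields at most $K'$ pieces. On each of them, let the expert $f$ use $\pi^\star$ and the initial value of $h^\star$, rounded down to multiples of $\alpha$.

Unless $t$ is the last round of a piece, (1) gives $|G_t^f(s)-\rho_t^\star|\le4\alpha$ for all $s$. So $g_t^f\ge\rho_t^\star-4\alpha$ and $\zeta_t^f\le8\alpha$. At each of the at most $K'$ remaining rounds, $g_t^f\ge\rho_t^\star-2H$ and $\zeta_t^f\le3H$.

Theorem 2 now gives $\mathfrak R_T=\tilde O(\varepsilon T+H^3S^3A^2K'/\varepsilon^2)=\tilde O(\varepsilon T)$. ∎

## C Derivation of the shortfall and false-alarm bounds

**Proof of Lemma 4.**

**Step 1: The number of epochs.** A batch of size $n$ has $\|v\|^2\le2n$. Hence $\operatorname{tr}\Lambda_{s,a}\le S+1+2T$ and $\det\Lambda_{s,a}\le(1+T)^{S+1}$. Every update at least doubles the determinant. Each pair therefore has at most $2S\iota$ updates, and a trial has at most $3S^2A\iota$ epochs.

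**Step 2: The shortfall.** Whenever the trial acts, $u$ takes values in $[0,H]$ and its action satisfies $Q_u(s,a)\ge u(s)+\phi+\varepsilon/4$.

Leave out the last round of an epoch. Each remaining batch has $\|v\|_{\Lambda_{s,a}^{-1}}\le1$. Its average $v/\sqrt n$ is feasible in the definition of $Q_u$. Therefore, summing over the batch,
$$\sum\big(R_t+u(s_{t+1})-u(s_t)-\phi\big)\ge\frac{n\varepsilon}4-\beta\sqrt n\ge-\frac{\beta^2}\varepsilon.$$

There are at most $S$ batches per epoch, and the omitted round contributes at least $-2H$. The terms in $u$ telescope to at most $H$ on each stretch of consecutive rounds within an epoch. Thus
$$\sum(\phi-R_t)\le3S^2A\iota\Big(\frac{S\beta^2}\varepsilon+3H\Big)+HJ\le\frac C\varepsilon+HJ.$$

**Step 3: Concentration.** Consider a trial launched in a piece with solution $(\pi,h,\rho)$, and only its rounds in that piece. For a state $s$, let
$$y_s=\big(1,\ (h(s')-h(s)-\rho)_{s'}\big)\in\mathbb R^{1+S},\qquad\|y_s\|^2\le5H^2S.$$
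By (1), the variables $\langle y_s,z\rangle$ at successive plays of $(s,\pi(s))$ are martingale differences with range at most $2H$. This holds for adaptive environments too.

Every batch of this pair is determined by the trial's launch time, the batch's start time, its size and $s$. Apply the Azuma–Hoeffding inequality and a union bound over these choices. Except with probability $2ST^3e^{-\iota}\le\delta/2$, all such batches of all trials satisfy $\langle y_s,v\rangle^2\le2H^2\iota$. Step 1 then gives
$$y_s^\top\Lambda_{s,\pi(s)}\,y_s\le5H^2S+4H^2S\iota^2\le\beta^2.$$

**Step 4: No alarm.** Suppose that $\rho\ge\phi+\varepsilon$. We show that $u\ge h$ throughout the piece. This holds initially.

While it holds, the Cauchy–Schwarz inequality gives, for every feasible $(r,p)$,
$$r+\langle p,u\rangle-h(s)-\rho\ge\langle y_s,(r,p)\rangle\ge-\beta\|(r,p)\|_{\Lambda_{s,\pi(s)}^{-1}}.$$
So $\hat Q_u(s,\pi(s))\ge h(s)+\phi+\varepsilon$. The value $u(s)$ is therefore lowered only when $u(s)>h(s)+\varepsilon/2$, which preserves $u\ge h$. Since $h\ge0$, no alarm is raised. ∎

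## D `STACK` Analysis

**Proof of Theorem 5.** There are at most $T$ trials. Each has at most $3S^2A\iota$ epochs and lowers $u$ at most $S(2H/\varepsilon+1)$ times, with $\varepsilon\ge T^{-1/2}$. This gives the running time. A new trial raises no alarm before acting, since initially $Q_u\ge H+\beta/\sqrt S\ge H+1$.

Let $\lambda^\star=\sqrt{CK/T}$. We prove that $\mathfrak R_T=O(\iota^3\lambda^\star T)$, and may assume that $\lambda^\star\le1$. In every phase there are at most $\iota$ admissible margins, $W\le\lambda T$, and $\varepsilon n_\varepsilon\le2W$ for each admissible margin.

Let $x_t\in[0,B]$ be adapted, with conditional means $\bar x_t$. Each of the inequalities
$$\sum_tx_t\le2\sum_t\bar x_t+B\iota,\qquad\sum_t\bar x_t\le2\sum_tx_t+2B\iota\tag{8}$$
fails with probability at most $e^{-\iota}$. This follows from Markov's inequality and the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

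We apply (8) at most four times per phase, and there are at most $T$ phases. With probability at least $1-\delta$, all these applications and part 2 of Lemma 4 hold. We work on this event.

Sums below run over one phase. Let $\phi_t\ge\theta_t$ be the floor of the acting trial, or $0$ if there is none. Put $\Delta_t=(\rho_t^\star-\theta_t)_+$.

**Step 1: The cost of the trials.** Charge $C/\varepsilon\le W$ to each push. The expected charge per round is at most $\iota\lambda$, so by (8) the total is at most $3\iota\lambda T$. Each push creates at most two stretches, and $2H\le C/\varepsilon$. Lemma 4 therefore gives $\sum(\phi_t-R_t)\le6\iota\lambda T$, and so
$$\sum(\rho_t^\star-R_t)\le\sum\Delta_t-\sum(\phi_t-\rho_t^\star)_++6\iota\lambda T.\tag{9}$$

**Step 2: Closing the gap.** If $\Delta_t\ge4\lambda$, let $\varepsilon_t$ be the admissible margin in $(\Delta_t/4,\Delta_t/2]$. Call a push with this margin a *hit*. A hit has conditional probability $\varepsilon_t/W\ge\Delta_t/(4W)$.

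A hit satisfies $\theta_t+2\varepsilon_t\le\rho_t^\star$, so its trial stays on the stack until the piece or the phase ends. Until then all gaps are at most $\frac34\Delta_t$. Since $\lambda\ge T^{-1/2}$, each piece has at most $\iota$ hits in the phase. Applying (8) to the hit indicators gives
$$\sum\Delta_t\le4\lambda T+16\iota KW.\tag{10}$$

**Step 3: Phases with $\lambda\ge\lambda^\star$.** Here $KW\le\lambda T$, so (10) gives $\sum\Delta_t\le20\iota\lambda T$.

Associate the interval $(\theta_t,\theta_t+\varepsilon]$ with the trial pushed at time $t$. At any round $t'$, the intervals of the trials on the stack partition $(0,\phi_{t'}]$. The credit earned at $t'$ is the total length of the young intervals. The part of this length above $\rho_{t'}^\star$ is at most $(\phi_{t'}-\rho_{t'}^\star)_+$.

We bound the rest of the credit trial by trial. For a trial pushed at time $t$, set $x_t=\varepsilon n_\varepsilon$ if its young period meets more than one piece. Otherwise set $x_t=n_\varepsilon\min\{\varepsilon,\Delta_t\}$. Set $x_t=0$ if there is no push. Then
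$$\sum(\phi_t-\rho_t^\star)_+\ge\Gamma-\sum x_t.$$

The pieces are fixed in advance, so $x_t$ is adapted, and $x_t\le2W$. For each margin, at most $Kn_\varepsilon$ launch times fall in the first case. Hence
$$\sum\bar x_t\le\sum_\varepsilon\frac\varepsilon W\Big(K\varepsilon n_\varepsilon^2+n_\varepsilon\sum\Delta_t\Big)\le\iota\Big(4KW+2\sum\Delta_t\Big)\le44\iota^2\lambda T.$$
By (8), $\sum x_t\le90\iota^2\lambda T$. By (9), the regret of the phase is at most $120\iota^2\lambda T-\Gamma$.

A completed phase thus has regret at most $-240\iota^2\lambda T$. If the final phase follows a completed phase of rate at least $\lambda^\star$, its regret is cancelled by that phase. Otherwise its rate is at most $2\lambda^\star$. All phases with $\lambda\ge\lambda^\star$ together contribute at most $240\iota^2\lambda^\star T$.

**Step 4: Phases with $\lambda<\lambda^\star$.** Let $\ell_t\ge1$ be the number of rounds left in the current piece, including round $t$. Set $x_t=\varepsilon_t\min\{\ell_t,n_{\varepsilon_t}\}\le2W$ at a hit, and $x_t=0$ otherwise.

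Each hit earns credit at least $x_t$, except possibly the at most $\iota$ hits in the piece where the phase ends. The credit overshoots its threshold by at most 1. Therefore
$$\sum x_t\le\Gamma+2\iota W\le363\iota^2\lambda T,$$
and (8) gives $\sum\bar x_t\le730\iota^2\lambda T$.

Let $W^\star=C/\lambda^\star<W$. If $\Delta_t\ge4\lambda$ and $\Delta_t\ell_t\ge4W^\star$, then
$$\bar x_t\ge\frac{\varepsilon_t}W\min\{\varepsilon_t\ell_t,W\}\ge\frac{\Delta_tW^\star}{4W}=\frac{\lambda\Delta_t}{4\lambda^\star}.$$
These rounds contribute at most $2920\iota^2\lambda^\star T$ to $\sum\Delta_t$.

Every other round has $\Delta_t\le4\lambda+4W^\star/\ell_t$. Those rounds contribute at most $4\lambda T+4KW^\star(1+\log T)\le8\iota\lambda^\star T$. By (9), the regret of the phase is $O(\iota^2\lambda^\star T)$.

There are at most $\iota$ such phases. Adding the bound of Step 3 gives
$$\mathfrak R_T=O\big(\iota^3\sqrt{CKT}\big)=\tilde O\big(HS^2\sqrt{AKT}\big).\qquad∎$$
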